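# Spurious Noise in Gaussian Mixtures with a Uniform Component on the Convex Hull of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform "noise component" on the convex hull of the data can be added to a Gaussian mixture to make clustering robust. Its asymptotic behaviour is derived for data that contain no noise, with a known number of Gaussian components and a lower bound on the eigenvalues of the covariance matrices. Let the dimension $d\ge2$ be fixed. Suppose that the true covariance matrices are equal, or that one of them strictly dominates all those that differ from it. Then the gain in log-likelihood and the number of points classified as noise are both asymptotic to $C_d(\log n)^{(d-1)/2}$ with an explicit $C_d$, and the BIC is inconsistent for $d\ge3$. If no covariance matrix dominates the others even weakly, or if a bounding box replaces the hull, the estimated noise proportion is exactly zero with probability tending to one. For $d=1$ a parameter-free limit law is obtained. For standard Gaussian data with $d$ of order $\log n$, the proportion of points classified as noise passes from zero to one at $d=2\log n$.

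**Keywords:** model-based clustering, noise component, BIC, likelihood ratio, Gaussian polytope

## 1 Introduction

This paper starts from a remark of Coretto and Hennig (2011) on the noise component of Banfield and Raftery (1993). In the version that they call the R-method, a uniform distribution on the convex hull of the data is added to a Gaussian mixture, and the other parameters are estimated by maximum likelihood (ML). They observe that the hull grows without bound, so that the density of the noise component tends to zero. They also report that the method did comparatively well in one-dimensional simulations with purely Gaussian mixtures, and that the BIC is recommended for use with it (Fraley and Raftery (2002)).

One might conclude that the noise component does no harm in a large sample that does not need it. We ask whether this is true. How much noise does the R-method find when there is none, and does the BIC discard it?

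Existing theory does not answer this question. Hennig (2004) treated the breakdown of the method. Coretto and Hennig (2017) proved consistency for a related estimator whose noise density is a constant fixed in advance. Under regularity conditions, a proportion whose true value is zero is estimated to be positive with limiting probability $1/2$, and the likelihood ratio is bounded in probability (Chernoff (1954), Self and Liang (1987)).

The closest work known to us is that of Battey, McCullagh and Xiang (2024). They mix a standard Gaussian with a fixed, completely specified heavier-tailed distribution, so that the Fisher information can be infinite. The limiting probability of a positive estimate is then at most $1/2$, and it is zero for Cauchy or Laplace tails. An unbounded location parameter can make a mixture likelihood ratio diverge, but the rate found by Liu and Shao (2004) is $\log\log n$, which the BIC penalty absorbs.

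The noise component behaves differently, because its support is fitted to the very points that it is supposed to explain. In Section 2 we introduce the model, with a known number of Gaussians and a lower bound on their eigenvalues, and reduce the problem to a scalar one.

Section 3 treats fixed dimension. Let $d\geq2$, and let one true covariance matrix strictly dominate all those that differ from it, as is the case for a single Gaussian or equal covariance matrices. Then the noise component gains $C_d(\log n)^{(d-1)/2}$ in log-likelihood (Theorem 1), which defeats the BIC from $d=3$ on. If no covariance matrix dominates even weakly, or if a bounding box is used, the component disappears exactly (Theorem 2). Both choices occur in software: mclust (Fraley et al. (2012)) uses a box by default, and MoEClust (Murphy and Murphy (2020)) also offers the hull.

In Section 4 we derive the limit law for $d=1$, under which the estimated noise proportion is positive with probability at least $3/4$. In Section 5 we consider standard Gaussian data with $d$ of order $\log n$ and locate the dimension beyond which almost all points are declared to be noise. Section 6 concludes.

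## 2 The R-method for data without noise

### 2.1 Model and basic notation

Let $\varphi(\cdot\,;\mu,\Sigma)$ be the Gaussian density on $\mathbb R^d$ and $\varphi$ the standard one. Let $\Phi$ be the univariate standard Gaussian cdf. Fix $s\ge1$ and $c>0$, and put

$$f_\theta=\sum_{j=1}^s p_j\varphi(\cdot\,;\mu_j,\Sigma_j).$$

The parameter set $\Theta_c$ consists of all $\theta=(p_j,\mu_j,\Sigma_j)_{j\le s}$ with $p_j\ge0$, $\sum p_j=1$ and all eigenvalues of all $\Sigma_j$ at least $c$. This is the type of constraint used by Hennig (2004). A constraint on ratios of Gaussian scales alone would not bound the likelihood in the presence of a noise component (Coretto and Hennig (2017)).

Except in Section 5, the following is assumed. The observations $X_1,\dots,X_n$ are i.i.d. with density $f=f_{\theta^0}$, where $\theta^0\in\Theta_c$ is fixed and has positive proportions and distinct pairs $(\mu_j,\Sigma_j)$.

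Write $|A|$ for the volume of $A$, and let $K_n$ be the convex hull of the data. For a statistic $V_n$ with $|K_n|\le V_n<\infty$ define

$$L_n(\alpha,\theta)=\sum_{i=1}^n\log\Big(\frac{\alpha}{V_n}+(1-\alpha)f_\theta(X_i)\Big).$$

The R-method uses $V_n=|K_n|$. Let $(\hat\alpha,\hat\theta)$ be a maximizer over $[0,1]\times\Theta_c$, and put $\hat g=\hat\alpha/V_n+(1-\hat\alpha)f_{\hat\theta}$. The posterior probability that $X_i$ is noise is $\tau_i=\hat\alpha/(V_n\hat g(X_i))$. We study $\hat\alpha$ together with

$$\Lambda_n=L_n(\hat\alpha,\hat\theta)-\max_{\theta\in\Theta_c}L_n(0,\theta),\qquad N_n=\#\{i:\tau_i>1/2\}.$$

**Remark 1.** Every sequence in $\Theta_c$ has a subsequence along which each term of $f_\theta$ either has convergent parameters or tends to zero pointwise. Indeed, an unbounded $\Sigma_j$ has unbounded determinant, and a term with bounded $\Sigma_j$ vanishes as $\|\mu_j\|\to\infty$. In a maximizing sequence, a vanishing Gaussian can be replaced by a fixed one without lowering the limit of the likelihood. Hence both maxima exist.

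Throughout, $B$ is the closed unit ball, $\kappa_d=|B|$, $\gamma$ is Euler's constant, and

$$b=\sqrt{2\log n},\qquad \eta=b^{-3/4}.$$

We write "whp" for "with probability tending to one", and $C$ for constants whose value may change. In terms of the true parameters define

$$q(x)=\min_j x'\Sigma_j^{-1}x,\qquad \mathcal E=\{q\le1\}=\bigcup_j\Sigma_j^{1/2}B .$$

### 2.2 Preliminary bounds

The first two lemmas allow $d$ to grow, for use in Section 5. For fixed $d$, bounds like those of Lemma 1 go back to Geffroy (1961); see also Bárány and Vu (2007).

**Lemma 1.** *Let $K$ be the convex hull of $n'$ independent standard Gaussian points, with $n'/n$ bounded away from $0$ and $\infty$. If $d=O(\log n)$, then $(b-\eta)B\subset K$ whp. If $d$ is fixed, then also $K\subset(b+\eta)B$ whp.*

*Proof.* For fixed $d$, the expected number of points outside $(b+\eta)B$ is $O(b^{d-2}e^{-b\eta})\to0$.

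Now let $d=O(\log n)$. Take a $b^{-2}$-net of the unit sphere with at most $(3b^2)^d$ elements. For large $n$ we have $n'(1-\Phi(b-\eta/2))\ge e^{b\eta/3}$. So the support function of $K$ exceeds $b-\eta/2$ on the whole net, except with probability at most $(3b^2)^d\exp(-e^{b^{1/4}/3})\to0$.

By Gaussian concentration, whp all points have norm at most $\sqrt d+2b\le Cb$. The support function is then $Cb$-Lipschitz, and therefore at least $b-\eta/2-C/b\ge b-\eta$ on the sphere. ■

Let $K^{(j)}$ be the hull of the points generated by component $j$. Conditioning on the component labels gives, whp,

$$\mu_j+(b-\eta)\Sigma_j^{1/2}B\subset K^{(j)}\subset\mu_j+(b+\eta)\Sigma_j^{1/2}B. \tag{1}$$

Consequently, for every $\varepsilon>0$, whp

$$(1-\varepsilon)\,b\operatorname{conv}\mathcal E\subset K_n\subset(1+\varepsilon)\,b\operatorname{conv}\mathcal E. \tag{2}$$

**Lemma 2.** *Let $d=O(\log n)$, and let $A$ be a ball centred at $0$ with radius $O(b)$. For large $n$ there is a set $\mathcal G$ of $\exp(O((\log n)^4))$ nonnegative functions with the following property. For every $g=\delta+a f_\theta$ with $\delta,a\in[0,1]$ and $\theta\in\Theta_c$, some $\bar g\in\mathcal G$ satisfies $\bar g\ge g$ on $A$ and $\int_A(\bar g-g)\le1/n$.*

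*Proof.* Put $\ell=\log n$ and $\varepsilon=e^{-\ell^2}$. A ball of radius $r$ has volume at most $\int e^{\pi(r^2-\|x\|^2)}dx=e^{\pi r^2}$, so $|A|\le n^C$. It therefore suffices to approximate each of the $s+1$ terms of $g$ from above within $\varepsilon$ on $A$. The constant $\delta$ is rounded up. A Gaussian term that is at most $\varepsilon$ on $A$ is replaced by $\varepsilon$.

Any other term is $e^{-Q}$ for a quadratic polynomial $Q\ge-C\ell$ with Hessian between $0$ and $I/c$, and $Q(x_0)\le\ell^2$ for some $x_0\in A$. From

$$-C\ell\le Q(x_0-c\nabla Q(x_0))\le Q(x_0)-\tfrac c2\|\nabla Q(x_0)\|^2$$

we get $\|\nabla Q(x_0)\|\le C\ell$. Hence the $O(\ell^2)$ coefficients of $Q$ are all $O(\ell^2)$. Round them to multiples of $e^{-2\ell^2}$, which changes $e^{-Q}$ by at most $\varepsilon/2$ on $A$, and then add $\varepsilon/2$ to the resulting function. There are $\exp(O(\ell^4))$ possible outcomes. ■

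### 2.3 Elimination of the Gaussian parameters

From now until Section 5, $d$ is fixed. Any polynomial rate of convergence for $\hat\theta$ will be enough. Part A of the next proof adapts the bracketing argument of Wong and Shen (1995). Part B is a standard identifiability argument (Yakowitz and Spragins (1968), Ho and Nguyen (2016)).

**Lemma 3.** *There is $\beta>0$ such that, with $\rho=n^{-\beta}$, whp every $(\alpha,\theta)$ with $L_n(\alpha,\theta)\ge L_n(0,\theta^0)$ satisfies*

$$\alpha\le\rho,\qquad \max_i\big|\log f_\theta(X_i)-\log f(X_i)\big|\le\rho .$$

*Proof. Part A.* By (2) we can fix $a>0$ so small that $A=abB$ satisfies $V_n\ge2|A|\geq1$ whp. There is $\nu\in(0,1/2)$ with $\Pr(X_1\notin A)\le n^{-2\nu}$ for large $n$.

Put $g=\alpha/V_n+(1-\alpha)f_\theta$. Whp $g\le C$ and $\max_i\|X_i\|\le Cb$, so that $\log(g/f)(X_i)\le C\log n$ for all $i$. By Markov's inequality for the number of points outside $A$, whp these points contribute at most $n^{1-\nu}$ to $L_n(\alpha,\theta)-L_n(0,\theta^0)$. The function $\bar g$ of Lemma 2 then satisfies

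$$\sum_{X_i\in A}\log(\bar g/f)(X_i)\ge-n^{1-\nu}. \tag{3}$$

Let $D(g)=\int_A(f-\sqrt{gf})$. For fixed $\bar g\in\mathcal G$,

$$\mathrm E\prod_{X_i\in A}\sqrt{(\bar g/f)(X_i)}=(1-D(\bar g))^n\le e^{-nD(\bar g)}.$$

So (3) has probability at most $\exp(-n^{1-\nu}/2)$ if $D(\bar g)>n^{-\nu}$. A union bound over $\mathcal G$ shows that whp (3) implies $D(\bar g)\le n^{-\nu}$. By the Cauchy–Schwarz inequality, $D(g)\le D(\bar g)+n^{-1/2}\le2n^{-\nu}$.

Since $\int_Ag\le1-\alpha/2$, we obtain

$$\int_A(\sqrt g-\sqrt f)^2+\frac\alpha2\le2D(g)+n^{-2\nu}\le5n^{-\nu}.$$

Thus $\alpha\le10n^{-\nu}$ and $\int_A|g-f|\le Cn^{-\nu/2}$. Also $\int_A|g-f_\theta|\le2\alpha$, whence

$$\|f_\theta-f\|_1=2\int(f-f_\theta)_+\le Cn^{-\nu/2}.$$

*Part B.* Suppose that $\sum_jP_j\varphi(\cdot\,;\mu_j,\Sigma_j)=0$ for polynomials $P_j$ and finitely many distinct pairs $(\mu_j,\Sigma_j)$. Then all $P_j$ vanish. Otherwise, choose $u$ such that the pairs $(u'\Sigma_j^{-1}u,u'\Sigma_j^{-1}\mu_j)$ are distinct and no nonzero $P_j$ vanishes at $u$. One term would then dominate all others along the ray through $u$.

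Together with Remark 1, this shows that $\|f_\theta-f\|_1\to0$ implies $\theta\to\theta^0$ up to label switching. It also shows that the derivative of $\theta\mapsto f_\theta\in L^1$ at $\theta^0$ is injective. After relabelling, therefore, $\|\theta-\theta^0\|\le Cn^{-\nu/2}$. Near $\theta^0$ we have $|\log(f_\theta/f)(x)|\le C\|\theta-\theta^0\|(1+\|x\|^2)$. The statement follows with $\beta=\nu/3$. ■

Put $Y_i=nf(X_i)$. For $t\ge0$ and $v>0$ define

$$S_n(t)=\sum_i\frac1{t+Y_i},\qquad G_n(v)=\max_{t\ge0}\Big\{\sum_i\log\Big(1+\frac t{Y_i}\Big)-tv\Big\}.$$

By concavity, the maximum is attained at $T_n(v)=\inf\{t\ge0:S_n(t)\le v\}$. Further let

$$\hat t=\frac{n\hat\alpha}{(1-\hat\alpha)V_n},\qquad V_n^\pm=e^{\pm3\rho}V_n .$$

**Lemma 4.** *Whp,*

$$T_n(V_n^+)\le\hat t\le T_n(V_n^-),\qquad G_n(V_n^+)\le\Lambda_n\le G_n(V_n^-),$$

$$\#\{i:Y_i<e^{-\rho}\hat t\}\le N_n\le\#\{i:Y_i<e^{\rho}\hat t\}.$$

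*Proof.* Work on the event of Lemma 3. With $t=n\alpha/((1-\alpha)V_n)$,

$$L_n(\alpha,\theta)-L_n(0,\theta)=\sum_i\log\Big(1+\frac t{nf_\theta(X_i)}\Big)-n\log\Big(1+\frac{tV_n}n\Big). \tag{4}$$

Optimality in $t$ gives

$$\sum_i\frac1{\hat t+nf_{\hat\theta}(X_i)}\le(1-\hat\alpha)V_n,$$

with equality if $\hat t>0$. The sum lies between $e^{-\rho}S_n(\hat t)$ and $e^\rho S_n(\hat t)$. Hence $S_n(\hat t)\le V_n^+$, and $S_n(\hat t)\ge V_n^-$ if $\hat t>0$. This proves the bounds on $\hat t$.

The subtracted term in (4) lies between $(1-\alpha)tV_n$ and $tV_n$. Evaluating (4) at $(\hat\alpha,\hat\theta)$ gives

$$\Lambda_n\le\sum_i\log(1+e^\rho\hat t/Y_i)-(1-\rho)\hat tV_n\le G_n(V_n^-).$$

Lemma 3 also applies to the maximizer of $L_n(0,\cdot)$. Evaluating (4) at that maximizer gives $\Lambda_n\ge\sum_i\log(1+e^{-\rho}t/Y_i)-tV_n$ for every $t$, so $\Lambda_n\ge G_n(V_n^+)$. Finally, $\tau_i>1/2$ means $nf_{\hat\theta}(X_i)<\hat t$. ■

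## 3 Asymptotic analysis in fixed dimension

### 3.1 Level sets

Let $w(\ell)=|\{f>e^{-\ell}\}|$ and $\omega=d\,|\mathcal E|\,b^{d-2}$.

**Lemma 5.** *Let $\ell_n/\log n\to1$. Then $w(\ell_n)\sim|\mathcal E|b^d$. For every measurable $R$ with $|R(z)|\le Ce^{-|z|/2}$,*

$$\int R(-\log f(x)-\ell_n)\,dx=\omega\Big(\int R(z)\,dz+o(1)\Big).$$

*In particular, $w(\ell_n+z)-w(\ell_n)=\omega(z+o(1))$ for fixed $z$.*

*Proof.* Put $\psi=-\log f$. For a unit vector $u$, the derivative $\partial_r\psi(ru)$ is the average of the numbers $u'\Sigma_j^{-1}(ru-\mu_j)$, weighted by the posterior probabilities of the components at $ru$. For large $r$ it lies between $r/C$ and $Cr$, uniformly in $u$. For each $u$ it is asymptotic to $rq(u)$, because the weights concentrate on the indices attaining $q(u)$.

For large $\ell$, the set $\{\psi<\ell\}$ is therefore star-shaped. Its radial function $r=r(u,\ell)$ is uniformly of order $\sqrt\ell$, and is asymptotic to $\sqrt{2\ell/q(u)}$. By dominated convergence on the unit sphere,

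$$w'(\ell)=\int\frac{r^{d-1}}{\partial_r\psi(ru)}\,du\sim(2\ell)^{d/2-1}\int q(u)^{-d/2}du=d|\mathcal E|(2\ell)^{d/2-1}.$$

Integration gives the first claim.

The integral in the second claim equals $\int R(\ell-\ell_n)\,dw(\ell)$. The range $\ell<\ell_n/2$ contributes $O(e^{-\ell_n/4}b^d)=o(\omega)$. On the remaining range, $w'(\ell_n+z)/\omega$ is at most $C(1+|z|)^d$ and tends to $1$ for each $z$. Dominated convergence completes the proof. ■

The next lemma describes how the method sets its threshold: the region in which points are not classified as noise has approximately the volume $V_n$.

**Lemma 6.** *Let $t_n>0$ be deterministic, with $\log t_n=o(\log n)$ and $\omega t_n\to\infty$. Suppose that*

$$V_n=|\{nf>t_n\}|+o_P(\omega).$$

*Then $\hat t/t_n$, $\Lambda_n/(\omega t_n)$ and $N_n/(\omega t_n)$ converge to $1$ in probability.*

*Proof.* Fix $\lambda>0$ and put $t=\lambda t_n$. Define $z=z(x)$ by $nf(x)=te^{-z}$. By Lemma 5,

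$$\mathrm ES_n(t)-w(\log(n/t))=\int\Big(\frac1{1+e^z}-\mathbf 1_{\{z<0\}}\Big)dx=o(\omega),$$

because the integrand is odd in $z\neq0$. Moreover,

$$\operatorname{Var}S_n(t)\le\frac1t\int\frac{e^{-z}}{(1+e^{-z})^2}\,dx=O(\omega/t)=o(\omega^2).$$

Hence $S_n(\lambda t_n)=V_n-\omega\log\lambda+o_P(\omega)$. Since $V_n^\pm-V_n=o_P(\omega)$ and $S_n$ is decreasing, $T_n(V_n^\pm)/t_n\to1$ in probability.

Let $\chi(y)=\log(1+y)-y/(1+y)$. This function is increasing, and

$$\int e^{-z}\chi(e^z)\,dz=\int_0^\infty\frac{\chi(y)}{y^2}\,dy=\int_0^\infty\frac{dy}{(1+y)^2}=1.$$

If $T_n(v)>0$, then $v=S_n(T_n(v))$ and so $G_n(v)=\sum_i\chi(T_n(v)/Y_i)$.

By Lemma 5, both $\sum_i\chi(t/Y_i)$ and $\#\{i:Y_i<t\}$ have mean asymptotic to $\omega t$ and variance $O(\omega t)$. Divided by $\omega t_n$, they converge to $\lambda$ in probability. Both are monotone in $t$. Letting $\lambda\to1$ from either side and applying Lemma 4 finishes the proof. ■

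### 3.2 Spurious noise and the BIC

In this subsection we assume $d\ge2$ and the following condition.

**(D)** There is a matrix $\Sigma_*$ among $\Sigma_1,\dots,\Sigma_s$ such that, for every $j$, either $\Sigma_j=\Sigma_*$ or $\Sigma_*-\Sigma_j$ is positive definite.

Condition (D) holds for a single Gaussian, for equal or proportional covariance matrices, and on a nonempty open set of parameters. Put

$$m_d=\sum_{k=2}^d\frac1k-\gamma,\qquad C_d=\frac{2\sqrt\pi\,e^{m_d}}{\Gamma(d/2)} .$$

We use two published results on the convex hull $\Pi_\lambda$ of a Poisson process with intensity $\lambda\varphi$. Let

$$u_\lambda=\sqrt{2\log\lambda}-\frac{\frac12\log\log\lambda+\log(2\sqrt\pi)}{\sqrt{2\log\lambda}} .$$

Kabluchko and Zaporozhets (2019, Theorem 1.2 and Section 2.6) and Calka and Yukich (2015, Theorem 1.4), respectively, show that as $\lambda\to\infty$,

$$\mathrm E|\Pi_\lambda|=\kappa_du_\lambda^d-d\kappa_dm_du_\lambda^{d-2}+o(u_\lambda^{d-2}),\qquad\operatorname{Var}|\Pi_\lambda|=O\big((\log\lambda)^{(d-3)/2}\big). \tag{5}$$

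The following lemma extends the resulting volume expansion to mixtures.

**Lemma 7.** *Assume $d\ge2$ and (D). Let $t_n=e^{m_d}(2\pi)^{-(d-1)/2}(\det\Sigma_*)^{-1/2}\,b$. Then*

$$|K_n|=|\{nf>t_n\}|+o_P(b^{d-2}).$$

*Proof.* After a linear transformation, $\Sigma_*=I$. Put

$$J=\{j:\Sigma_j=I\},\qquad M=\operatorname{conv}\{\mu_j:j\in J\},\qquad W=\{nf>t_n\}.$$

The means $\mu_j$, $j\in J$, are distinct. Let $r_\lambda=u_\lambda-m_d/u_\lambda$. For $\lambda$ of order $n$, direct calculation gives

$$r_\lambda=b+O(b^{-1}\log b),\qquad\lambda(2\pi)^{-d/2}e^{-r_\lambda^2/2}\sim t_n. \tag{6}$$

*Part A.* Let $Z$ be a deterministic Borel cone, possibly depending on $n$, which occupies the fraction $\sigma(Z)$ of the sphere. By rotation invariance, $\mathrm E|\Pi_\lambda\cap Z|=\sigma(Z)\mathrm E|\Pi_\lambda|$.

Both $|\Pi_\lambda\cap Z|$ and $|\Pi_\lambda\setminus Z|$ are increasing, square integrable functionals of the Poisson process. Such functionals have nonnegative covariance by the Harris–FKG inequality (Last and Penrose (2017), Theorem 20.4). Hence $\operatorname{Var}|\Pi_\lambda\cap Z|\le\operatorname{Var}|\Pi_\lambda|$. For $\lambda$ of order $n$ this is $O(b^{d-3})=o(b^{2d-4})$, since $d\geq 2$. So (5) gives $|\Pi_\lambda\cap Z|=|r_\lambda B\cap Z|+o_P(b^{d-2})$.

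Whp the number of points from component $j\in J$ lies between two Poisson variables with means $np_j\pm n^{2/3}$, taken independent of the data. Thus $K^{(j)}-\mu_j$ can be coupled to lie between the two corresponding Poisson hulls. Their radii $r_\lambda$ differ by $o(1/b)$. Therefore

$$|K^{(j)}\cap(\mu_j+Z)|=|r_{np_j}B\cap Z|+o_P(b^{d-2}). \tag{7}$$

*Part B.* Assume (1) from now on, and let $n$ be large. By (D) there is $\delta>0$ such that, for $k\notin J$, we have $K^{(k)}\subset(1-\delta)bB$, and $\varphi(x;\mu_k,\Sigma_k)\le n^{-1-\delta}$ outside that ball.

Both $K_n$ and $W$ contain $M+(b-\eta)B$ and are contained in $M+(b+\eta)B$. For $K_n$ this follows from (1). For $W$ it follows from $\log t_n=o(b\eta)$ and

$$\operatorname{dist}(x,M)^2\le\min_{j\in J}\|x-\mu_j\|^2\le\operatorname{dist}(x,M)^2+(\operatorname{diam}M)^2 .$$

For the last inequality, write the point of $M$ nearest to $x$ as a convex combination of the $\mu_j$, and average $\|x-\mu_j\|^2$ with the same weights. Thus $K_n$ and $W$ differ only within the shell

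$$\mathcal S=\{x:b-\eta<\operatorname{dist}(x,M)\le b+\eta\}.$$

For $j\in J$ define the cone

$$Z_j=\{y:\ y'(\mu_j-\mu_k)>b^{-1/2}\|y\|\ \text{ for all }k\in J\setminus\{j\}\}.$$

These cones are disjoint. A unit vector $u$ outside all of them has $|u'(\mu_j-\mu_k)|\le b^{-1/2}$ for some $j\ne k$ in $J$. So $\sum_j\sigma(Z_j)=1-O(b^{-1/2})$.

For $y\in Z_j$, the point of $M$ nearest to $\mu_j+y$ is $\mu_j$. The sets $\mu_j+Z_j$ are therefore disjoint, and

$$|\mathcal S\cap(\mu_j+Z_j)|=\sigma(Z_j)\,\kappa_d\big((b+\eta)^d-(b-\eta)^d\big).$$

By Steiner's formula, $|M+rB|-\kappa_dr^d$ is a polynomial in $r$ of degree at most $d-1$. Hence the part of $\mathcal S$ not covered by the sets $\mu_j+Z_j$ has volume $O(\eta b^{d-3/2})+O(\eta b^{d-2})=o(b^{d-2})$.

*Part C.* Fix $j\in J$. We show that $K_n$ and $K^{(j)}$ coincide on $\mu_j+Z_j$. Let $h_k$ be the support function of $K^{(k)}$, and suppose that $x=\mu_j+y\in K_n\setminus K^{(j)}$ with $y\in Z_j$. Then $\|y\|\le b+\eta$, and there is a unit vector $v$ with

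$$v'x>h_j(v)\ge v'\mu_j+b-\eta .$$

It follows that $\big\|v-y/\|y\|\big\|^2\le4\eta/b$. For $k\in J\setminus\{j\}$ this gives

$$v'(\mu_j-\mu_k)\ge b^{-1/2}-Cb^{-7/8}>2\eta,$$

and so $h_k(v)\le v'\mu_k+b+\eta<h_j(v)$. For $k\notin J$ we have $h_k(v)\le(1-\delta)b<h_j(v)$. Thus $v$ separates $x$ from $K_n$, a contradiction.

*Part D.* Let $x=\mu_j+y\in\mathcal S$ with $y\in Z_j$. Then $\|x-\mu_k\|^2\ge\|y\|^2+b^{1/2}$ for $k\in J\setminus\{j\}$. Also $\varphi(y)=n^{-1+o(1)}$, so the components outside $J$ are negligible. By (6), uniformly in such $x$,

$$nf(x)\sim np_j\varphi(y)\sim t_n\exp\big\{(r_{np_j}^2-\|y\|^2)/2\big\}.$$

Consequently $|W\cap(\mu_j+Z_j)|=|r_{np_j}B\cap Z_j|+o(b^{d-2})$. By Part C and (7), this equals $|K_n\cap(\mu_j+Z_j)|+o_P(b^{d-2})$. Summing over $j\in J$ and using Part B completes the proof. ■

**Theorem 1.** *Let $d\ge2$ be fixed, assume (D), and let $V_n=|K_n|$. Then, in probability,*

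$$\frac{\Lambda_n}{(\log n)^{(d-1)/2}}\to C_d,\qquad\frac{N_n}{(\log n)^{(d-1)/2}}\to C_d,\qquad\frac{n\hat\alpha}{(\log n)^{(d+1)/2}}\to\frac{2C_d}d .$$

*Proof.* Under (D), $|\mathcal E|=\kappa_d(\det\Sigma_*)^{1/2}$. With $t_n$ from Lemma 7,

$$\omega t_n=d\kappa_de^{m_d}\Big(\frac{\log n}\pi\Big)^{(d-1)/2}=C_d(\log n)^{(d-1)/2}\to\infty .$$

Lemma 6 gives the first two limits. The third follows from $n\hat\alpha=(1-\hat\alpha)\hat tV_n$ and $V_n=(1+o_P(1))\,\omega b^2/d$. ■

Suppose that the BIC charges $k>0$ parameters for the noise component. It then prefers the model with noise when $2\Lambda_n>k\log n$. The natural choices are $k=1$, for the proportion, and $k=2$, if the volume is counted as well. Since $C_3=4e^{5/6-\gamma}\approx5.17$, Theorem 1 has the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, the probability that the BIC prefers $s$ Gaussians with noise to the true model of $s$ Gaussians tends to $0$ if $d=2$. It tends to $1$ if $d=3$ and $k\le10$, and for every $k$ if $d\ge4$.*

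In the latter cases the true model is whp not selected, whatever further candidates are added to the comparison. A criterion with a bounded penalty, such as the AIC, fails already for $d=2$.

### 3.3 Exact vanishing of the noise component

**Theorem 2.** *Let $d$ be fixed. Whp $\hat\alpha=0$, and hence $\Lambda_n=N_n=0$, in each of the following cases:*

*(i) $V_n\ge(1+\varepsilon)|K_n|$ for a fixed $\varepsilon>0$;*

*(ii) $V_n=|K_n|$, and there is no $j$ such that $\Sigma_j-\Sigma_k$ is positive semidefinite for all $k$;*

*(iii) $d\ge2$, and $V_n$ is the volume of a rectangular box containing the data, whose orientation may depend on the data.*

*Proof.* Put $t=1/(\omega b)$. By Lemma 5, the expected number of $i$ with $Y_i\le t$ is $O(1/b)$. The sum of $1/Y_i$ over the other indices has mean $w(\log(n/t))\sim|\mathcal E|b^d$. Its variance is at most

$$\int_{\{nf>t\}}\frac{dx}{nf(x)}=O(\omega/t)=O(b^{2d-3}).$$

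So $S_n(0)/b^d\to|\mathcal E|$ in probability. By Lemma 4, it suffices to find $\varepsilon'>0$ with $V_n\ge(1+\varepsilon')|\mathcal E|b^d$ whp, because then $T_n(V_n^-)=0$ whp.

*Case (i).* This is immediate from (2).

*Case (ii).* By (2) we need $|\operatorname{conv}\mathcal E|>|\mathcal E|$. Since $\mathcal E$ is compact with nonempty interior, it is enough to show that it is not convex. Suppose that it is. Then $q$, the square of its gauge function, is convex.

On any line, $q$ is the minimum of finitely many quadratic polynomials. At a point where the minimum passes from one polynomial to a different one, their difference changes sign. Having degree at most two, this difference has a simple zero there. This gives $q$ a concave kink, which is impossible. Hence on every line $q$ coincides with a single one of the forms $x'\Sigma_k^{-1}x$.

Choose $x_0$ at which distinct forms take distinct values, and let $j$ attain the minimum there. Considering all lines through $x_0$ gives $q(x)=x'\Sigma_j^{-1}x$ for all $x$. Then every $\Sigma_j-\Sigma_k$ is positive semidefinite, contrary to the assumption.

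*Case (iii).* By compactness, there is a box of minimal volume containing $\mathcal E$. For $d\ge2$, a vertex of this box cannot belong to an ellipsoid contained in the box. So its volume exceeds $|\mathcal E|$, and (2) applies. ■

**Remark 2.** For $V_n=|K_n|$ and $d\ge2$, Theorems 1 and 2 cover all true parameters except a Lebesgue null set. This set consists of the parameters for which one covariance matrix dominates all others, but some difference is singular and nonzero. We make no claim about that case.

## 4 The one-dimensional case

For $d=1$ the hull has only two vertices, and its fluctuations do not average out. Let $\xi_1^+<\xi_2^+<\dots$ and $\xi_1^-<\xi_2^-<\dots$ be the points of two independent unit rate Poisson processes on $(0,\infty)$. For $\lambda\ge0$ put $H=H^++H^-$, where

$$H^\pm(\lambda)=\lim_{M\to\infty}\Big\{\sum_{\xi_k^\pm<M}\frac1{\lambda+\xi_k^\pm}-\log\frac M{\xi_1^\pm}\Big\}=\sum_{k=1}^\infty\Big(\frac1{\lambda+\xi_k^\pm}-\frac1k\Big)+\gamma+\log\xi_1^\pm .$$

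Almost surely $\xi_k^\pm=k+O(k^{2/3})$, so the convergence is locally uniform in $\lambda$. The function $H$ is continuous and strictly decreasing, and it tends to $-\infty$ by monotone convergence. Define

$$\lambda^*=\inf\{\lambda\ge0:H(\lambda)\le0\},\qquad\Lambda^*=\int_0^{\lambda^*}H(\lambda)\,d\lambda .$$

Let $N^*$ be the total number of points of the two processes below $\lambda^*$.

**Theorem 3.** *Let $d=1$, and let $V_n$ be the range of the data. For every $\theta^0$ as in Section 2.1,*

$$\Big(\Lambda_n,\ \frac{n\hat\alpha}{4\log n},\ N_n\Big)\to(\Lambda^*,\lambda^*,N^*)\quad\text{in distribution.}$$

*Furthermore, $\Pr(\hat\alpha>0)\to\Pr(H(0)>0)$, and this limit lies in $[3/4,1)$.*

*Proof. Part A.* Rescale the data and $c$ so that the largest true variance is $1$. Then $-f'(x)/f(x)\sim x$ as $|x|\to\infty$. Let $F$ be the cdf of $f$. By l'Hôpital's rule, as $x\to\infty$,

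$$\frac{f(x)}{1-F(x)}\sim x,\qquad\int_0^x\frac{dy}{f(y)}\sim\frac1{xf(x)}, \tag{8}$$

and analogously in the left tail.

The variables $\xi_{k,n}^+=n(1-F(X_{(n+1-k)}))$ and $\xi_{k,n}^-=nF(X_{(k)})$ converge jointly in distribution to the $\xi_k^\pm$. For fixed $k$, the corresponding order statistics are $\pm b(1+o_P(1))$. By (8), their values of $Y_i/b$ are $\xi_{k,n}^\pm(1+o_P(1))$.

Put

$$H_n(\lambda)=b\big(S_n(\lambda b)-V_n\big)=\sum_i\frac1{\lambda+Y_i/b}-bV_n .$$

For fixed $M$, let $I_M=\{x:M/n\le F(x)\le1-M/n\}$ and $W_n=\sum_{X_i\in I_M}b^2/Y_i^2$. By (8),

$$\mathrm EW_n=b^2\int_{I_M}\frac{dx}{nf(x)}\to\frac2M .$$

The sum $\sum_{X_i\in I_M}b/Y_i$ has mean $b|I_M|$ and variance at most $\mathrm EW_n$. It differs from $\sum_{X_i\in I_M}(\lambda+Y_i/b)^{-1}$ by at most $\lambda W_n$. Integrating the first relation in (8) between the endpoints of $I_M$ and the sample extremes gives

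$$b(|I_M|-V_n)=\log(\xi_{1,n}^+\xi_{1,n}^-/M^2)+o_P(1).$$

Therefore

$$H_n(\lambda)=\sum_\pm\Big\{\sum_{\xi_{k,n}^\pm<M}\frac1{\lambda+\xi_{k,n}^\pm}-\log\frac M{\xi_{1,n}^\pm}\Big\}$$

up to an error that tends to zero in probability, locally uniformly in $\lambda$, when first $n\to\infty$ and then $M\to\infty$. Also, the number of $X_i\in I_M$ with $Y_i/b\le\lambda$ is at most $\lambda^2W_n$. Hence $H_n\to H$ in distribution for locally uniform convergence. This holds jointly with the convergence of the point process $\{Y_i/b\}$ to the superposition of the two Poisson processes.

*Part B.* Given $\xi_1^-$, the variable $H^-(\lambda)$ is a constant plus the compensated Poisson integral of $1/(\lambda+y)$ over $y>\xi_1^-$. Its law is infinitely divisible with infinite Lévy measure, and such a law has no atoms (Sato (1999), Theorem 27.4). The same holds for $H^+$. By independence, almost surely $H(0)\ne0$ and $H(\xi_k^\pm)\ne0$ for all $k$.

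Thus $\lambda^*$, $\Lambda^*$, $N^*$ and $\mathbf 1_{\{\lambda^*>0\}}$ are almost surely continuous functionals of the limit in Part A. The first two functionals, applied to $H_n$, give $T_n(V_n)/b$ and $G_n(V_n)$. Replacing $V_n$ by $V_n^\pm$ changes $H_n$ by $O_P(\rho b^2)=o_P(1)$. All convergence statements now follow from Lemma 4 and

$$n\hat\alpha=(1-\hat\alpha)\hat tV_n=(4+o_P(1))(\log n)\,\hat t/b .$$

*Part C.* Given $\xi_1^+$ and $\xi_1^-$, the mean and the variance of $H(0)$ both equal $1/U$, where $U=\xi_1^+\xi_1^-/(\xi_1^++\xi_1^-)$. We have $\mathrm EU=1/3$. By the inequalities of Cantelli and Jensen,

$$\Pr(H(0)\le0)\le\mathrm E\frac U{1+U}\le\frac14 .$$

Finally, with positive probability $\xi_1^\pm\in[1,2]$ and $\xi_2^\pm>6$ for both signs. On this event, $H(0)$ is at most $2-2\log3<0$ plus a centred variable that is independent of the event. Hence $\Pr(H(0)<0)>0$. ■

In particular, $\Lambda_n$ is bounded in probability, so for $d=1$ the BIC discards the noise component whp. However, the limit of $2\Lambda_n$ has mass at most $1/4$ at zero. It is therefore not the usual equal mixture of a point mass at zero and $\chi_1^2$.

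## 5 Growing dimension

In high dimension the hull can have a smaller volume than the region in which the Gaussian distribution is concentrated. The uniform density then exceeds the Gaussian density at typical data points. Related volume thresholds for Gaussian polytopes were obtained by Pivovarov (2007). The next theorem gives the effect on the R-method, with all parameters estimated.

**Theorem 4.** *Let $X_1,\dots,X_n$ be i.i.d. standard Gaussian in $\mathbb R^d$, with $d/\log n$ bounded away from $0$ and $\infty$. Apply the R-method with $V_n=|K_n|$, any fixed $s\ge1$ and any fixed $c\in(0,1]$. Then both $\hat\alpha$ and $N_n/n$ equal*

$$\Phi\Big(\frac{d-2\log n}{\sqrt{2d}}\Big)+o_P(1).$$

*Proof. Part A.* Let $\bar h$ be the average of the support function of $K_n$ over the unit sphere. Urysohn's inequality states that $|K_n|\le\kappa_d\bar h^d$. We have

$$\mathrm E(\bar h-b)_+\le n\int_b^\infty(1-\Phi(x))\,dx\le b^{-2},$$

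so $\bar h\le b+\eta$ whp. Together with Lemma 1, this gives $\log V_n=\log(\kappa_db^d)+O(d^{1/8})$ whp. By Stirling's formula, whp and uniformly in $i$,

$$U_i:=\log(V_n\varphi(X_i))=\tfrac12(\zeta-\|X_i\|^2)+O(d^{1/8}),\qquad\zeta=d+d\log(b^2/d).$$

Apply the central limit theorem to $\|X_1\|^2$. It shows that $|U_i|\ge d^{1/3}$ for all but $o_P(n)$ indices. It also shows that the proportion of indices with $U_i<0$ is

$$\Phi\big(-\sqrt{d/2}\,\log(b^2/d)\big)+o_P(1)=\Phi\Big(\frac{d-b^2}{\sqrt{2d}}\Big)+o_P(1). \tag{9}$$

For the equality, note that the two arguments differ by $o(1)$ if $|b^2-d|\le d^{2/3}$. Otherwise they diverge with the same sign.

*Part B.* Whp all points lie in $A=(\sqrt d+2b)B$. If $\bar g$ is the approximation of some $f_\theta$ from Lemma 2, then $\int_A\bar g\le2$, and hence

$$\mathrm E\prod_{X_i\in A}\big(1+(\bar g/\varphi)(X_i)\big)\le3^n .$$

Put $e_i=\log(1+(f_{\hat\theta}/\varphi)(X_i))$. By Markov's inequality and a union bound over $\mathcal G$, whp $\sum_ie_i\le2n$.

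Let

$$a_i=\log\frac{\hat g(X_i)}{\max\{1/V_n,\varphi(X_i)\}} .$$

Then $a_i\le e_i$. Comparison with $\alpha=1/2$ and $f_\theta=\varphi$ shows that $\sum_ia_i\ge-n\log2$. So $\sum_i|a_i|\le5n$ whp. Hence all but $o_P(n)$ indices satisfy $e_i\le d^{1/4}$, $|a_i|\le d^{1/4}$ and $|U_i|\ge d^{1/3}$. Uniformly over these indices,

$$\tau_i\le e^{-U_i-a_i}\to0\quad\text{if }U_i>0,\qquad1-\tau_i\le e^{U_i+e_i-a_i}\to0\quad\text{if }U_i<0 .$$

Thus both $N_n/n$ and $n^{-1}\sum_i\tau_i$ are given by (9). Finally, $\hat\alpha=n^{-1}\sum_i\tau_i$. This is the likelihood equation if $0<\hat\alpha<1$, and it is trivial otherwise. ■

## 6 Conclusion

We studied the noise component for data from a Gaussian mixture without noise. Although its density tends to zero, its effect on the likelihood need not. For fixed $d\ge2$ and under (D), the method classifies as noise approximately those points that lie outside a level set with the same volume as the convex hull. Their number grows like $(\log n)^{(d-1)/2}$, and the gain in log-likelihood is asymptotically equal to that number. From dimension three on, the usual BIC penalty is too small to offset it.

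Enlarging the volume by any fixed factor removes this effect in fixed dimension, and so does a bounding box for $d\ge2$. This gives a statistical reason, besides the computational one, for preferring a box to the hull. We have not studied the price in power against genuine noise.

Our results concern global maximizers, which the EM-algorithm need not find. They are asymptotic in $\log n$, and their accuracy at practical sample sizes has not been assessed. The boundary case of Remark 2 and the use of the smallest enclosing ellipsoid remain open.
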